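# How much lower must mean squared error be to shorten a confidence interval?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short a confidence interval (CI) can be made from an unbiased normal estimator and an arbitrary, possibly non-normal, second estimator with lower mean squared error (MSE). An explicit CI improves the constant in Chebyshev's inequality by a factor between $2$ and $\pi$, and its constant is sharp at every length. At the 95% level, a CI shorter than the usual one always exists if the MSE reduction is above a threshold of about 42.2%, and need not exist if it is below. The threshold is the share of Fisher information that survives when the unbiased estimator is observed modulo the length of the usual CI. If MSE is instead averaged over nearby parameter values, then any reduction suffices.

## 1 Introduction

We determine what a reduction in mean squared error (MSE) is worth in confidence interval (CI) length. Kaplan and Liu (2025) consider an unbiased estimator together with an intentionally biased estimator whose MSE is no larger. When both are normal, they show that the MSE inequality yields CIs shorter than the usual one at conventional confidence levels. However, many estimators designed to lower MSE are not normal, even asymptotically. Examples include pretest estimators, lasso, and averaging estimators with random weights (Hansen, 2017), the last of which Kaplan and Liu leave open.

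Without normality, a CI centered at the biased estimator has no guarantee beyond Chebyshev's inequality. At the 95% level, it must extend 4.47 root MSEs in each direction, so it beats the usual CI only if MSE falls by about 81%. But a CI need not be centered at the estimator that motivates it. We therefore ask: allowing any estimator and any construction, how large an MSE reduction guarantees a shorter CI, and how much shorter?

Our first result converts any estimator into a CI of any prescribed maximum length. The CI inverts two one-sided $z$-tests whose levels are proportional to the estimator's MSE from overshooting and from undershooting. Its error rate is at most an explicit constant times the MSE, at every parameter value, and no construction has a smaller constant. Over most of the relevant range, 4.47 root MSEs become about 2.6.

Our second set of results identifies the shortest length that an MSE bound can guarantee. At the 95% level, our CI attains it exactly when the MSE ratio is at most 0.402. For every ratio, the shorter of our CI and the usual CI is within 0.06% of it. We also find the exact reduction at which improvement on the usual CI becomes guaranteed. It is about 19.5%, 42.2%, and 79.7% at confidence levels 90%, 95%, and 99%.

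The obstruction below this threshold is an estimator whose MSE oscillates with period equal to the length of the usual CI. Our last result shows that averaging MSE over slightly more than one period removes the threshold.

The closest general theory is that of Donoho (1994) and Armstrong and Kolesár (2018), who relate MSE and CI length over convex parameter sets, where affine estimators are nearly optimal. The set on which a nonlinear estimator has low MSE need not be convex, and our worst cases are not. For arbitrary sets, the comparison we know of is the Chebyshev bound, as in Proposition 2 of Ma, Verchand, and Samworth (2024). Randomization shortens the Chebyshev CI on average (Ramdas and Manole, 2023) but leaves its maximum length unchanged. Other work treats particular constructions. Armstrong, Kolesár, and Plagborg-Møller (2022) calibrate CIs around linear shrinkage estimators. Kabaila and Wijethunga (2016) find in a pretest problem that the bootstrap-smoothed CI of Efron (2014) offers little improvement on the usual CI.

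Several of our tools are borrowed. Tail areas that vary with the null value appear in Pratt (1963) and Yu and Hoff (2018). Two-point comparisons of estimation and testing appear in Ziv and Zakai (1969) and Donoho and Liu (1991), and our Lemma 2 is a relative of the constrained risk inequality of Brown and Low (1996). Equally spaced least favorable points appear in Zeytinoglu and Mintz (1984). Section 6 integrates the information inequality in the manner of Hodges and Lehmann (1951), and Lemma 9 uses a truncated likelihood ratio as in Ingster (1997).

Section 2 gives the setting, and Section 3 constructs the main CI. Sections 4 and 5 treat large and small MSE reductions. Section 6 treats locally averaged MSE. Auxiliary lemmas are in the appendix.

**Notation and abbreviations.** Throughout, $Z$ is standard normal, with density $\phi$, distribution function $\Phi$, upper tail $\bar\Phi=1-\Phi$, and $p$-quantile $z_p$. We fix $0<\alpha<1/2$ and write $z=z_{1-\alpha/2}$. Also, $x_+=\max\{x,0\}$ and $\operatorname{sech}=1/\cosh$. The *error rate* of a CI is one minus its coverage probability. Decimal values come from numerically evaluating the displayed formulas, and no proof relies on them.

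## 2 Setup

### 2.1 Estimators and distributions

We measure the scalar parameter $\theta$ in units of the unbiased estimator's standard error. The data are $(\hat\theta_1,V)$, where

$$
\hat\theta_1\sim \mathrm N(\theta,1),\qquad V\sim \mathrm N(\eta,\Omega)\ \text{ independent of }\hat\theta_1,\qquad \hat\theta_2=\delta(\hat\theta_1,V). \tag{1}
$$

The nuisance parameter $\eta$ has any finite dimension, possibly zero. The matrix $\Omega$ and the Borel function $\delta$ are known. We require only that $\mathrm E[\delta(t+Z,v)^2]<\infty$ for all $t$ and $v$. Our constructions use the independence of $V$ but not its normality.

The assumption that $\hat\theta_2$ reduces MSE is

$$
R(\theta,\eta)\equiv \mathrm E[(\hat\theta_2-\theta)^2]\le r, \tag{2}
$$

for a given $r>0$. Kaplan and Liu take $r=1$. As in their paper, (2) restricts the unknown parameters and need not hold everywhere.

### 2.2 Confidence intervals

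The benchmark is $\mathrm{CI}_1=\hat\theta_1\pm z$. For a CI centered at $\hat\theta_2$, Chebyshev's inequality gives

$$
\mathrm P(|\hat\theta_2-\theta|>\ell)\le R(\theta,\eta)/\ell^2. \tag{3}
$$

The constant cannot be lowered: take $\theta=0$ and $\hat\theta_2=A\,1\{\hat\theta_1>c\}$ with $A$ just above $\ell$. In particular, without normality, the interval $\hat\theta_2\pm z$ can have coverage near 74% when $r=1$ and $1-\alpha=0.95$.

We allow a CI to be any interval-valued function of the data, which may depend on $\delta$. It has *half-length at most $\ell$* if its length is at most $2\ell$ in every sample. It is *valid* if its error rate is at most $\alpha$ at every $(\theta,\eta)$ satisfying (2). The half-length guaranteed by the MSE bound is

$$
\ell^*(r)\equiv\inf\{\ell:\text{every model (1) has a valid CI with half-length at most }\ell\}.
$$

This function is nondecreasing, and $\mathrm{CI}_1$ shows that $\ell^*(r)\le z$.

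### 2.3 Applications

Suppose we observe a normal vector with known covariance, and $\theta$ is a linear function of its mean. Taking $\hat\theta_1$ to be the same linear function of the vector, and $V$ to be the residual from projecting the vector on $\hat\theta_1$, gives (1). Thus the setting includes lasso and post-selection estimators in a full-rank normal regression with known error variance. It also includes the limit experiments of averaging estimators whose weights are functions of jointly normal statistics.

The jointly normal model of Kaplan and Liu is the linear case $\delta(y,v)=ay+v$, where $a=\operatorname{Cov}(\hat\theta_1,\hat\theta_2)$. Their CIs exploit that linearity, whereas ours must work for every $\delta$.

## 3 Shorter CI based on one-sided MSE

### 3.1 CI definition and properties

For $\ell>0$, define

$$
M(\ell)\equiv\ell^2e^{-\ell^2/2}\,\mathrm E[\operatorname{sech}(\ell Z)],\qquad \Lambda(\ell)\equiv\frac{\bar\Phi(\ell)}{M(\ell)}. \tag{4}
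$$

To interpret these, let $\theta=\pm\ell$ with equal probability. Given $\hat\theta_1=y$, the posterior mean is $\ell\tanh(\ell y)$ and the posterior variance is $\ell^2\operatorname{sech}^2(\ell y)$. The marginal density is $\phi(y)e^{-\ell^2/2}\cosh(\ell y)$. By symmetry, $M(\ell)$ is therefore the MSE of $\ell\tanh(\ell\hat\theta_1)$ at each of the two points, while $\bar\Phi(\ell)$ is the error rate of the best test between them.

By Lemma 6, $\ell^2\Lambda(\ell)$ is nonincreasing, with limits $1/2$ at zero and $1/\pi$ at infinity. So $\Lambda$ is continuous and strictly decreasing, and it is smaller than the constant in (3) by a factor between $2$ and $\pi$.

Split the conditional MSE at a candidate value $t$ into overshooting and undershooting:

$$
R_+(t,v)\equiv \mathrm E\big[(\delta(t+Z,v)-t)_+^2\big],\qquad R_-(t,v)\equiv \mathrm E\big[(t-\delta(t+Z,v))_+^2\big]. \tag{5}
$$

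These are one-dimensional integrals that involve no unknown parameter. Let

$$
S\equiv\big\{t:\ \bar\Phi(\hat\theta_1-t)>\Lambda(\ell)R_+(t,V)\ \text{ and }\ \Phi(\hat\theta_1-t)>\Lambda(\ell)R_-(t,V)\big\}. \tag{6}
$$

Define $\mathrm{CI}_A$ as the smallest closed interval containing $S$, or as $\{\hat\theta_2\}$ if $S$ is empty.

**Theorem 1.** *In model (1), for any $\ell>0$, $\mathrm{CI}_A$ has half-length at most $\ell$, and*

$$
\mathrm P(\theta\notin \mathrm{CI}_A)\le\Lambda(\ell)\,R(\theta,\eta)\quad\text{for all }(\theta,\eta). \tag{7}
$$

*If $\Lambda(\ell)$ in (7) is replaced by any smaller constant, then for some $\delta$ no CI with half-length at most $\ell$ satisfies the inequality.*

*Proof.* Given $V$, both $\Phi(\hat\theta_1-\theta)$ and $\bar\Phi(\hat\theta_1-\theta)$ are uniform on $(0,1)$. Thus

$$
\mathrm P(\theta\notin S\mid V)\le\Lambda(\ell)[R_+(\theta,V)+R_-(\theta,V)],
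$$

and taking expectations gives (7).

Suppose $t,t'\in S$ with $t'-t=2L\ge2\ell$. Because $\Lambda(L)\le\Lambda(\ell)$, the first condition in (6) at $t$ and the second at $t'$ contradict Lemma 2 below, applied with $d=\delta(\cdot,V)$ and $c=\hat\theta_1$. This proves the length bound.

For sharpness, take $L>\ell$ and $\hat\theta_2=L\tanh(L\hat\theta_1)$. By Lemma 7, any CI with half-length at most $\ell$ has error rate at least $\bar\Phi(L)=\Lambda(L)M(L)$ at one of $\theta=\pm L$, where the MSE is $M(L)$. Let $L\downarrow\ell$. ∎

**Lemma 2.** *Let $t'-t=2L>0$. For a Borel function $d$, put $A=\mathrm E[(d(t+Z)-t)_+^2]$ and $B=\mathrm E[(t'-d(t'+Z))_+^2]$. No real $c$ satisfies both $\bar\Phi(c-t)>\Lambda(L)A$ and $\Phi(c-t')>\Lambda(L)B$.*

*Proof.* By translation, take $t=-L$ and $t'=L$. Fix $c$, set $p=e^{L^2/2+Lc}$ and $q=e^{L^2/2-Lc}$, and let

$$
f(y)=p\,\phi(y+L)=\phi(y)e^{-L(y-c)},\qquad g(y)=q\,\phi(y-L)=\phi(y)e^{L(y-c)}.
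$$

Then

$$
p\,\bar\Phi(c+L)+q\,\Phi(c-L)=\int_c^\infty f+\int_{-\infty}^c g=\mathrm E[e^{-L|Z-c|}].
$$

Because $(d+L)_++(L-d)_+\ge2L$, the Cauchy–Schwarz inequality at each $y$ gives

$$
pA+qB=\int\big[f\cdot(d+L)_+^2+g\cdot(L-d)_+^2\big]\ge4L^2\int\frac{fg}{f+g}=2L^2\,\mathrm E[\operatorname{sech}(L(Z-c))].
$$

Lemma 6 now gives $p\,\bar\Phi(c+L)+q\,\Phi(c-L)\le\Lambda(L)(pA+qB)$. The two strict inequalities would imply the opposite. ∎

To obtain confidence level $1-\alpha$ under (2), use $\ell=\ell_r$, the unique solution of

$$
\Lambda(\ell_r)=\alpha/r. \tag{8}
$$

It satisfies $\sqrt{r/(\pi\alpha)}\le\ell_r\le\sqrt{r/(2\alpha)}$.

The linearity of (7) has two further uses. First, if the true MSE exceeds $r$ by some factor, then the error rate exceeds $\alpha$ by at most that factor. Second, if several parameters are estimated and only the average of their MSE ratios is at most $r$, then the average coverage of their CIs is still at least $1-\alpha$.

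### 3.2 Example

Table 1 evaluates (8) at the 95% level.

**Table 1.** Half-length of $\mathrm{CI}_A$ and of the Chebyshev CI, $1-\alpha=0.95$.

| MSE ratio $r$ | $\ell_r$ | $\Lambda(\ell_r)$ | $\ell_r/\sqrt r$ | Chebyshev $\sqrt{r/\alpha}$ |
|---|---|---|---|---|
| 0.032 | 0.500 | 1.551 | 2.78 | 0.80 |
| 0.142 | 1.000 | 0.353 | 2.66 | 1.68 |
| 0.246 | 1.300 | 0.203 | 2.62 | 2.22 |
| 0.402 | 1.645 | 0.124 | 2.59 | 2.84 |
| 0.485 | 1.800 | 0.103 | 2.58 | 3.11 |
| 0.578 | 1.960 | 0.086 | 2.58 | 3.40 |

Consider an estimator that roughly halves the root MSE, with $r=0.246$. The Chebyshev CI is 13% longer than $\mathrm{CI}_1$. In contrast, $\mathrm{CI}_A$ is at least one third shorter than $\mathrm{CI}_1$ in every sample, whatever the form of the estimator.

## 4 Length comparison: large MSE reduction

Theorem 1 gives $\ell^*(r)\le\min\{\ell_r,z\}$. Sharpness of the constant does not by itself give a matching lower bound, because the two-point example has error rate $\bar\Phi(\ell)$ rather than $\alpha$. Lemma 9 closes this gap. It uses nuisance parameters to multiply an example's MSE and error rate by any common factor $p\in(0,1)$.

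We also need a version of the example with infinitely many points. For $L>0$, let

$$
m_L(u)\equiv\sum_{j\in\mathbb Z}\phi(u+2Lj),\qquad \psi_L(u)\equiv u+\frac{m_L'(u)}{m_L(u)},\qquad I(L)\equiv\int_0^{2L}\frac{m_L'(u)^2}{m_L(u)}\,du. \tag{9}
$$

Here $m_L$ is the density of $Z$ modulo $2L$. Thus $I(L)$ is the Fisher information about $\theta$ in $\hat\theta_1$ modulo $2L$. By Lemma 8, the estimator $\psi_L(\hat\theta_1)$ has MSE $1-I(L)$ at every point of the lattice $2L\mathbb Z$, and

$$
1-I(L)\le2M(L)[1+\gamma(L)],\qquad \gamma(L)\equiv2\sqrt{1+L^2}\sum_{j\ge2}j^2e^{-(4j-9/2)L^2}. \tag{10}
$$

The function $\gamma$ is decreasing.

**Theorem 3.** *Let $r_0=M(z_{1-\alpha})$. If $r\le r_0$, then $\ell^*(r)=\ell_r$. If $r>r_0$, then*

$$
\frac{\min\{\ell_r,z\}}{\sqrt{1+\gamma(z_{1-\alpha})}}\le\ell^*(r)\le\min\{\ell_r,z\}.
$$

*Proof.* Only the lower bounds remain. Because $\Lambda(z_{1-\alpha})=\alpha/r_0$, the condition $r\le r_0$ means $\ell_r\le z_{1-\alpha}$. In that case, any $L<\ell_r$ has $\bar\Phi(L)>\alpha$ and $\Lambda(L)>\alpha/r$. We can therefore choose

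$$
\alpha/\bar\Phi(L)<p<\min\{1,\,r/M(L)\}.
$$

Lemma 9, with the two points $\pm L$ and $d(y)=L\tanh(Ly)$, gives $\ell^*(r)\ge L$. Let $L\uparrow\ell_r$.

Now let $r>r_0$, write $\gamma_0=\gamma(z_{1-\alpha})$, and take $L<\min\{\ell_r,z\}/\sqrt{1+\gamma_0}$. If $L\le z_{1-\alpha}$, then $\ell^*(r)\ge\ell^*(r_0)\ge L$. Otherwise, (10) and the monotonicity of $\ell^2\Lambda(\ell)$ give

$$
\frac{2\bar\Phi(L)}{1-I(L)}\ge\frac{\Lambda(L)}{1+\gamma_0}\ge\frac{\ell_r^2\,\Lambda(\ell_r)}{L^2(1+\gamma_0)}>\frac\alpha r.
$$

Also $2\bar\Phi(L)>\alpha$, because $L<z$. Choose $p$ strictly between $\alpha/[2\bar\Phi(L)]$ and $\min\{1,r/[1-I(L)]\}$. Lemma 9, with $d=\psi_L$ and sufficiently many consecutive lattice points, gives $\ell^*(r)\ge L$. ∎

At the 95% level, $r_0\approx0.402$ and $\gamma(z_{0.95})<0.0012$. Theorem 3 thus determines $\ell^*(r)$ to within 0.06% for every $r$.

## 5 Length comparison: small MSE reduction

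We next find exactly where improvement on $\mathrm{CI}_1$ stops being guaranteed. Define

$$
r^*\equiv1-I(z).
$$

This section and the next use the following recentering. Let $h$ be a bounded continuous function, possibly depending on $V$, such that $x-h(x)$ is nondecreasing. Let $\hat c_h$ be the smallest solution of $x-h(x)=\hat\theta_1$. If $\hat c_h>\theta+\ell$, then $\hat\theta_1\ge\theta+\ell-h(\theta+\ell)$, and similarly on the other side. Hence

$$
\mathrm P(|\hat c_h-\theta|>\ell\mid V)\le\bar\Phi\big(\ell-h(\theta+\ell)\big)+\bar\Phi\big(\ell+h(\theta-\ell)\big). \tag{11}
$$

**Theorem 4.** *If $r<r^*$, then $\ell^*(r)<z$. If $r>r^*$, then $\ell^*(r)=z$; in fact, for the estimator $\hat\theta_2=\psi_z(\hat\theta_1)$, with no nuisance parameter, there is no valid CI with half-length at most $\ell$ for any $\ell<z$.*

*Proof.* Write $\psi=\psi_z$.

*Case $r<r^*$.* Choose $K$ so large that $\kappa\equiv\mathrm E[Z^21\{|Z|>K\}]$ satisfies $r+\kappa<r^*$. Fix $v$, let $g(y)=\delta(y,v)-y$, and let $\tilde g$ be $g$ clipped to $[-K,K]$. For every real $u$,

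$$
(u+\tilde g)^2\le(u+g)^2+u^21\{|u|>K\}.
$$

Indeed, if $|u|\le K$, clipping cannot increase the distance from $g$ to $-u$. Otherwise, use that $\tilde g$ lies between $0$ and $g$.

Let $f=\psi\phi$. By Lemma 8,

$$
G(u)\equiv\sum_{j\ge0}f(u+z+2zj)=-\sum_{j<0}f(u+z+2zj).
$$

The first series shows that $G$ and $G'$ decay at a Gaussian rate as $u\to\infty$. The second shows the same as $u\to-\infty$. Also, $G(u-z)-G(u+z)=f(u)$. Define

$$
H(x)\equiv2\int\tilde g(y)\,G(y-x)\,dy.
$$

Both $|H|$ and $|H'|$ are bounded by a constant depending only on $K$ and $z$, and

$$
H(\theta+z)-H(\theta-z)=2\,\mathrm E[\psi(Z)\tilde g(\theta+Z)].
$$

Lemma 8 gives $\mathrm E[\psi(Z)^2]=\mathrm E[Z\psi(Z)]=r^*$. Applying $x^2\ge2\psi(Z)x-\psi(Z)^2$ with $x=Z+\tilde g(\theta+Z)$, we obtain

$$
r^*+H(\theta+z)-H(\theta-z)\le\mathrm E[(Z+\tilde g(\theta+Z))^2]\le\mathrm E[(\delta(\theta+Z,v)-\theta)^2]+\kappa. \tag{12}
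$$

Take $h=wH$ and $\ell=z-w^2$. For small $w>0$, the function $x-h(x)$ is increasing, and the right side of (11) is

$$
\alpha+w\phi(z)[H(\theta+z)-H(\theta-z)]+O(w^2),
$$

uniformly in $\delta$, $v$, and $\theta$. Average over $V$ and use (12). Under (2), the error rate of $\hat c_h\pm\ell$ is at most

$$
\alpha-w\phi(z)(r^*-r-\kappa)+O(w^2).
$$

This is below $\alpha$ for some $w>0$ depending only on $r$ and $\alpha$.

*Case $r>r^*$.* The MSE of $\psi(\hat\theta_1)$ is continuous and $2z$-periodic in $\theta$, and it equals $r^*$ at zero. So for some $\epsilon>0$, (2) holds at all points within $\epsilon$ of $2z\mathbb Z$. For an integer $n$, let $L=z-\epsilon/(2n)$. Then (2) holds at $t_i=2Li$ for $0\le i\le n$. Give these points weights $p_i=\min\{i,n-i\}^2$.

There is a constant $C$ such that, for $p,q\ge0$ and $z/2\le L\le z$,

$$
\int\min\{p\,\phi(y+L),\,q\,\phi(y-L)\}\,dy\ge(p+q)\bar\Phi(L)-C(\sqrt p-\sqrt q)^2. \tag{13}
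$$

To see this, normalize $p+q=1$. For $0<p<1$, the left side is $p\bar\Phi(L+c)+q\bar\Phi(L-c)$ with $c=\log(p/q)/(2L)$. It is smooth in $(p,L)$, symmetric about $p=1/2$, and equal to $\bar\Phi(L)$ there. This gives (13) near $p=1/2$. Elsewhere, a large $C$ makes the right side negative.

Consider any CI with half-length at most $\ell<z$, and take $n$ large enough that $L>\max\{\ell,z/2\}$. We have $p_0=p_n=0$ and $|\sqrt{p_i}-\sqrt{p_{i+1}}|\le1$, and $\sum_ip_i$ is of order $n^3$. By Lemma 7 and (13), the weighted average error rate over the $t_i$ is at least

$$
2\bar\Phi(L)-\frac{Cn}{\sum_ip_i}=\alpha+\frac{\epsilon\,\phi(z)}{n}+O(n^{-2}).
$$

For large $n$ this exceeds $\alpha$, so the CI is not valid. ∎

The threshold is easy to evaluate. Since $\ell_r<z$ exactly when $r<2M(z)$, Theorems 1 and 4 together with (10) give

$$
2M(z)\le r^*\le2M(z)[1+\gamma(z)].
$$

At confidence levels 90%, 95%, and 99%, $r^*$ is about 0.805, 0.578, and 0.203. At the 95% level, the two bounds differ by less than $2\times10^{-5}$. So $\mathrm{CI}_A$ itself improves on the benchmark over nearly the whole range in which any construction is guaranteed to.

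## 6 Shorter CI based on locally averaged MSE

The estimator $\psi_z(\hat\theta_1)$ has low MSE near the lattice points, and (2) says nothing about its MSE between them. One may be willing to assume more, namely that MSE is lower on average near the true value. Let $U_1$ and $U_2$ be independent and uniform on $[-\ell,\ell]$ and $[-1/\ell,1/\ell]$, respectively, and define

$$
\bar R(\theta,\eta)\equiv\mathrm E[R(\theta+U_1+U_2,\eta)].
$$

Our second CI corrects $\hat\theta_1$ using the conditional bias $b(t)\equiv\mathrm E[\delta(t+Z,v)]-t$, evaluated at $v=V$. Let $\ell\ge\sqrt2$ and $\tau=\tanh\ell$. Write $\operatorname{clip}$ for clipping to $[-1,1]$, and set

$$
F(x)\equiv\ell\int_0^xe^{-u^2/2}\cosh(\ell u)\,du,\qquad h(x)\equiv F^{-1}\big(\mathrm E[\operatorname{clip}(\tau\,b(x+U_2))]\big).
$$

With $\hat c_h$ as in Section 5, define $\mathrm{CI}_B\equiv\hat c_h\pm\ell$.

**Theorem 5.** *In model (1), for any $\ell\ge\sqrt2$ and all $(\theta,\eta)$,*

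$$
\mathrm P(\theta\notin\mathrm{CI}_B)\le2\bar\Phi(\ell)+\phi(\ell)\tanh(\ell)\,[\bar R(\theta,\eta)-1].
$$

*Proof.* Condition on $V=v$. For $|u|\le1$, we have $\cosh(\ell u)\ge1+u^2\ge e^{u^2/2}$, so $F'(u)\ge\ell$. The argument of $F^{-1}$ is bounded by $1$ in absolute value. It is also $\ell$-Lipschitz in $x$, because it is a moving average over a window of length $2/\ell$. Thus $h$ is well defined, $|h|\le1/\ell$, and $h$ is $1$-Lipschitz. So (11) applies.

Let $a(x)=x+x^2/2$. For $|x|\le1$,

$$
\bar\Phi(\ell-x)-\bar\Phi(\ell)=\frac{\phi(\ell)}\ell\int_0^x[1+\tanh(\ell u)]F'(u)\,du\le\frac{\phi(\ell)}\ell\,a(F(x)).
$$

The inequality holds because $\tanh(\ell u)\le\ell u\le F(u)$ on $[0,1]$, and $\int_0^x\tanh(\ell u)F'(u)\,du$ is even in $x$. The function $a$ is convex, and $a(\operatorname{clip}(x))\le a(x)$. By (11), the oddness of $F$, and Jensen's inequality, the conditional error rate is at most

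$$
2\bar\Phi(\ell)+\frac{\phi(\ell)}\ell\,\mathrm E\big[a(\tau b(\theta+U_2+\ell))+a(-\tau b(\theta+U_2-\ell))\big]. \tag{14}
$$

Fix $t$ and write $b_\pm=b(t\pm\ell)$. With $b$ and $b'$ evaluated at $t+u$,

$$
\tau(b_+^2+b_-^2)=\int_{-\ell}^\ell\big[2bb'\tanh u+b^2(1-\tanh^2u)\big]du\le\int_{-\ell}^\ell(b'^2+b^2)\,du.
$$

Therefore

$$
a(\tau b_+)+a(-\tau b_-)=\frac\tau2\big[2(b_+-b_-)+\tau(b_+^2+b_-^2)\big]\le\frac\tau2\int_{-\ell}^\ell\big[(1+b')^2+b^2-1\big]du.
$$

Because $1+b'(x)=\operatorname{Cov}(Z,\delta(x+Z,v))$, the quantity $(1+b'(x))^2+b(x)^2$ is at most the conditional MSE at $x$. Substitute into (14) with $t=\theta+U_2$, and average over $V$. ∎

At the 95% level with $\ell=z$, the bound is about $0.05-0.056(1-\bar R)$. Any reduction in locally averaged MSE thus raises coverage at the benchmark length. The gain can instead be taken in length. For example, with $\ell=1.86$, which is 5% below the benchmark, coverage is at least 95% whenever $\bar R\le0.8$. By Theorem 4, the same 20% reduction at the true parameter alone guarantees no shortening.

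## 7 Conclusion

An MSE reduction can be converted into a shorter CI without normality of the biased estimator. When only the MSE at the true parameter is bounded, the shorter of $\mathrm{CI}_A$ and the usual CI has the best guaranteed length, exactly for large reductions and to within 0.06% otherwise at the 95% level. At that level the reduction must exceed about 42.2% to guarantee any gain. For smaller reductions, $\mathrm{CI}_B$ gives a gain if the reduction holds on average locally.

We have not found the exact value of $\ell^*(r)$ for $r_0<r\le r^*$, and we do not claim that the constant in Theorem 5 is sharp. It would also be useful to allow an estimated standard error, and to find the corresponding results for expected length.

## Appendix A: Additional results and proofs

**Lemma 6.** *For $L>0$ and $c\in\mathbb R$,*

$$
Q(L,c)\equiv\frac{\mathrm E[e^{-L|Z-c|}]}{\mathrm E[\operatorname{sech}(L(Z-c))]}\le Q(L,0)=2L^2\Lambda(L).
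$$

*Moreover, $Q(L,0)$ is nonincreasing in $L$, with limits $1$ at zero and $2/\pi$ at infinity.*

*Proof.* The equality follows from $\mathrm E[e^{-L|Z|}]=2e^{L^2/2}\bar\Phi(L)$.

The variable $L|Z-c|$ has density proportional to $e^{-u^2/(2L^2)}\cosh(cu/L)$ on $u>0$. Also, $e^{-u}=\operatorname{sech}(u)(1+e^{-2u})/2$. So $Q(L,c)$ is the mean of the decreasing function $(1+e^{-2u})/2$ under the density proportional to

$$
\operatorname{sech}(u)\,e^{-u^2/(2L^2)}\cosh(cu/L),\qquad u>0.
$$

Reweighting a density by a nondecreasing function cannot raise the mean of a decreasing function, because the two functions have nonpositive covariance. Changing $c$ from zero to any other value is such a reweighting. So is increasing $L$ when $c=0$. This proves both comparisons.

By dominated convergence, $Q(L,0)\to1$ as $L\to0$, and $Q(L,0)\to\int_0^\infty e^{-u}du\big/\int_0^\infty\operatorname{sech}(u)\,du=2/\pi$ as $L\to\infty$. ∎

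**Lemma 7.** *Let $t_1<\dots<t_n$ be spaced $2L$ apart, let $\phi_i(y)=\phi(y-t_i)$, and let $p_i\ge0$. Consider a CI with half-length at most $\ell<L$. Let $e_i(v)$ be its error rate at $\theta=t_i$ given $V=v$. Then*

$$
\sum_{i=1}^np_ie_i(v)\ge\sum_{i=1}^{n-1}\int\min\{p_i\phi_i,\,p_{i+1}\phi_{i+1}\}.
$$

*In particular, $n^{-1}\sum_ie_i(v)\ge2(1-1/n)\bar\Phi(L)$.*

*Proof.* The CI contains at most one $t_i$, so the left side is at least $\int[\sum_ip_i\phi_i-\max_ip_i\phi_i]$. For nonnegative numbers $x_i$,

$$
\sum_ix_i-\max_ix_i\ge\sum_{i<n}\min\{x_i,x_{i+1}\}.
$$

To see this, fix a maximizing index and bound each minimum by the member of the pair farther from that index. The last claim follows from $\int\min\{\phi_i,\phi_{i+1}\}=2\bar\Phi(L)$. ∎

**Lemma 8.** *With the definitions in (9), for all $u$,*

$$
\sum_{j\in\mathbb Z}(\psi_L\phi)(u+2Lj)=0,\qquad \mathrm E[\psi_L(Z)^2]=\mathrm E[Z\psi_L(Z)]=1-I(L).
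$$

*The estimator $\psi_L(\hat\theta_1)$ has MSE $1-I(L)$ at each $\theta\in2L\mathbb Z$, and (10) holds.*

*Proof.* Drop the subscript $L$, and let $s=m'/m$, which is smooth and $2L$-periodic. The sum equals $-m'(u)+s(u)m(u)=0$. Hence $\psi(Z)$ is orthogonal to every bounded $2L$-periodic function of $Z$, including $s(Z)$. Since $Z=\psi(Z)-s(Z)$ and $\mathrm E[s(Z)^2]=I(L)$, both moment identities follow. The MSE claim follows from $\psi(u+2Lj)=\psi(u)+2Lj$.

For (10), put $\phi_j(y)=\phi(y-2Lj)$. Then $\psi(y)$ is the mean of the points $2Lj$ under the weights $\phi_j(y)/m(y)$. Writing their variance as a sum over pairs gives

$$
1-I(L)=\int_0^{2L}\sum_j(\psi-2Lj)^2\phi_j=4L^2\int_0^{2L}\sum_{i<j}(j-i)^2\frac{\phi_i\phi_j}m=4L^2\sum_{j\ge1}j^2\int_{\mathbb R}\frac{\phi_0\phi_j}m.
$$

For $j=1$, use $m\ge\phi_0+\phi_1$ and $4L^2\int\phi_0\phi_1/(\phi_0+\phi_1)=2M(L)$. For $j\ge2$, use $m\ge\phi_1$ and $\int\phi_0\phi_j/\phi_1=e^{-4(j-1)L^2}$. Thus

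$$
1-I(L)\le2M(L)+4L^2\sum_{j\ge2}j^2e^{-4(j-1)L^2}.
$$

Finally, $\operatorname{sech}(x)\ge e^{-x^2/2}$ gives $M(L)\ge L^2e^{-L^2/2}/\sqrt{1+L^2}$. So the last term is at most $2M(L)\gamma(L)$. ∎

**Lemma 9.** *Let $t_1<\dots<t_n$ be spaced $2L$ apart. Let $d$ have at most linear growth, and suppose $d(\hat\theta_1)$ has MSE $R_0$ at each $t_i$. If some $p\in(0,1)$ satisfies $pR_0<r$ and $2p(1-1/n)\bar\Phi(L)>\alpha$, then $\ell^*(r)\ge L$.*

*Proof.* We construct a nuisance statistic that reveals $\theta$ with probability about $1-p$ and is otherwise nearly uninformative. Let $V$ be an $n\times k$ array of independent normal variables with unit variance. Set

$$
T=\sqrt{2\log k},\qquad c=-z_p,\qquad \mu=T+c.
$$

For each $(i,j)$, consider the parameter value at which $\theta=t_i$, the entry $V_{ij}$ has mean $\mu$, and all other entries have mean zero. Let $\hat\theta_2=t_{i'}$ if exactly one entry of $V$ exceeds $T$ and that entry lies in row $i'$. Otherwise let $\hat\theta_2=d(\hat\theta_1)$.

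The entry with nonzero mean is at most $T$ with probability $p$. The probability that any other entry exceeds $T$ is at most $nk\bar\Phi(T)$, which tends to zero as $k\to\infty$. The conditional MSE given $V$ is at most $\max\{R_0,(t_n-t_1)^2\}$. So the MSE tends to $pR_0$ uniformly in $(i,j)$, and for large $k$ all these parameter values satisfy (2).

Let $\mathrm P_0$ be the law of $V$ when every mean is zero. For fixed $i$ and uniformly drawn $j$, the density of $V$ relative to $\mathrm P_0$ is at least

$$
D_i\equiv\frac1k\sum_{j=1}^ke^{\mu V_{ij}-\mu^2/2}\,1\{V_{ij}\le T\}.
$$

We have $\mathrm E_0[D_i]=p$, and for large $k$,

$$
\operatorname{Var}_0(D_i)\le\frac{e^{\mu^2}}k\,\bar\Phi(T+2c)\le\frac{e^{-c^2}}{T+2c}\longrightarrow0.
$$

Take any CI with half-length at most $\ell<L$, and let $e_i(v)\in[0,1]$ be as in Lemma 7. Its error rate averaged over $(i,j)$ is at least

$$
\frac1n\sum_i\mathrm E_0[D_i\,e_i(V)]\ge\frac pn\sum_i\mathrm E_0[e_i(V)]-\sqrt{\operatorname{Var}_0(D_1)}\ge2p\Big(1-\frac1n\Big)\bar\Phi(L)-\sqrt{\operatorname{Var}_0(D_1)}.
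$$

The last expression does not depend on the CI and exceeds $\alpha$ for large $k$. So no such CI is valid in this model. ∎
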